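# IS ReLU AN EFFICIENT ACTIVATION ON GRAPHS? ON THE SIZE OF RATIONAL AND PIECEWISE LINEAR GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rational activations save parameters over ReLU in feedforward approximation, and a recent paper asks whether Graph Neural Networks (GNNs) inherit this advantage. We prove that they do, by a wide margin. We give a query that one rational GNN with three iterations expresses on all graphs, but that requires $n^{\Omega(1)}$ parameters from a ReLU GNN on graphs of order $n$. The lower bound allows arbitrary real weights, any depth and any number of iterations. Conversely, every query that a ReLU GNN expresses with $P$ parameters on graphs of order $n$ is expressed by a rational GNN with $P^{O(1)}\log\log n$ parameters, and the factor $\log\log n$ is necessary. Our method also raises the lower bound for simulating color refinement with ReLU from logarithmic to polynomial. This yields a trichotomy: for every non-affine piecewise analytic activation, three rounds of color refinement cost $\Theta(1)$, $\Theta(\log n)$ or $n^{\Theta(1)}$ parameters. The last case consists exactly of the piecewise linear activations.

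## 1 INTRODUCTION

The choice of activation changes how many parameters a neural network needs. A rational network approximates ReLU within $\epsilon$ using $O(\log\log(1/\epsilon))$ parameters, while the reverse approximation can take $\Omega(\log(1/\epsilon))$ (Boullé et al., 2020). Related gaps separate rational activations from smooth ones such as GELU (Tang & Townsend, 2026). Anonymous (2027) asks whether this advantage survives on graphs. That paper shows that polynomial GNNs, and rational GNNs in several regimes, miss a first-order query that ReLU GNNs express. It notes that these results leave the cost in parameters unmeasured. That cost is the subject of the present article.

Activations for GNNs have been compared in two ways. The first uses logical queries. ReLU GNNs of constant size express every query of the fragment GC2, and no GNN expresses any other first-order query (Barceló et al., 2020). Sigmoid and tanh miss some GC2 queries, but recover them with a size doubly logarithmic in the maximum degree (Khalife & Tonelli-Cueto, 2025). Beyond first-order logic, ReLU is stronger than all eventually constant activations (Barceló et al., 2026). Each of these comparisons favors ReLU.

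The second uses color refinement, which bounds the distinguishing power of all GNNs (Morris et al., 2019; Xu et al., 2019). Grohe (2021) asked how large a GNN must be to reach this bound. Constant size suffices for analytic non-polynomial activations (Amir et al., 2023; Bravo et al., 2024). For sigmoid, Schanuel's conjecture even allows integer weights (Kojelis & Lutz, 2026). For ReLU, Aamand et al. (2022) give a randomized construction of polylogarithmic size, together with logarithmic lower bounds. For piecewise polynomial activations, Khalife & Basu (2026) rule out constant size without giving a rate. We know of no lower bound beyond $\Omega(\log n)$ when both the weights and the depth are unrestricted.

**Main contributions.**

1. A fixed GNN with activation $1/x$ uniformly expresses a query for which every piecewise linear GNN needs $\Omega(n^{1/40})$ parameters on trees of order $n$ (Theorem 3.2). A smaller network gives exactly the same embedding to a positive and a negative instance.
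2. There is no comparable gap in the other direction. Every non-polynomial rational activation reproduces the queries of a ReLU GNN with polynomial overhead and one factor $\log\log n$, however large the ReLU weights are (Theorem 3.3).
3. Simulating color refinement has exactly three possible costs among non-affine piecewise analytic activations (Theorem 3.5). ReLU has the highest, $n^{\Theta(1)}$. In particular, the polylogarithmic construction of Aamand et al. (2022) cannot be derandomized.

Section 2 fixes the model, Section 3 states the results, and Section 4 explains the ideas. Section 5 discusses scope and open questions. Appendices A–D contain complete proofs.

## 2 PRELIMINARIES

### 2.1 Graph Neural Networks

Graphs are finite, simple and undirected, with a vertex coloring $\lambda$ from a fixed palette. Let $\mathcal N(v)$ be the neighborhood of $v$, let $\mathcal G_n$ be the class of graphs with at most $n$ vertices, and put $[n]=\{1,\dots,n\}$.

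**Definition 2.1.** A *$\sigma$-GNN* with $T$ iterations starts from the one-hot encoding $\xi^0(v)$ of $\lambda(v)$ and computes

$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\in\mathcal N(v)}\xi^t(w)\Big),\qquad 0\le t<T.$$

Each $\mathsf{comb}_t$ is a feedforward network with activation $\sigma$, real weights and an affine output layer. The output is $\xi=\xi^T$. The *size* is the total number of weights and biases in all the $\mathsf{comb}_t$.

This is the model of Anonymous (2027), except that we add up the sizes of the iterations, because we do not bound their number. As in that paper, a rational activation must not meet a pole on the graphs considered. *Piecewise* always means continuous with finitely many pieces. Implied constants may depend on $\sigma$ and on the palette.

### 2.2 Queries and color refinement

**Definition 2.2.** A GNN with scalar output *expresses* a unary query $Q$ on a class of graphs if, for some $\epsilon<1/2$, its output is at least $1-\epsilon$ wherever $Q$ holds and at most $\epsilon$ elsewhere. It expresses $Q$ *uniformly* if the class contains all graphs.

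Color refinement is defined by $\mathsf{cr}^0(v)=\lambda(v)$ and $\mathsf{cr}^{t+1}(v)=(\mathsf{cr}^t(v),\{\!\{\mathsf{cr}^t(w):w\in\mathcal N(v)\}\!\})$.

**Definition 2.3.** A GNN *simulates $r$ rounds* on $\mathcal G_n$ if $\xi(G,v)=\xi(G',v')$ implies $\mathsf{cr}^r(G,v)=\mathsf{cr}^r(G',v')$ for all $G,G'\in\mathcal G_n$ and all vertices $v,v'$. It may use more than $r$ iterations.

## 3 MAIN RESULTS

Table 1: Size needed on $\mathcal G_n$. The last two columns concern a fixed number $r\ge3$ of rounds.

| Activation | Query $Q^\star$ | Color refinement, earlier | Color refinement, Thm. 3.5 |
|---|---|---|---|
| ReLU | $n^{\Theta(1)}$ | $\Omega(\log n)$ | $n^{\Theta(1)}$ |
| Piecewise polynomial, a piece of degree $\ge2$ | $O(\log n)$ | not constant | $\Theta(\log n)$ |
| Sigmoid, tanh, GELU | $O(\log n)$ | $\Theta(1)$ | $\Theta(1)$ |
| Rational, not polynomial | $\Theta(1)$ | $\Theta(1)$ if pole-free | $\Theta(1)$ |

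Our separating query uses two colors, red and blue. Define

$$\beta(w)=\Big(1+\sum_{\substack{u\in\mathcal N(w)\\ u\text{ red}}}\frac1{1+\deg u}\Big)^{-1},\qquad \Phi(v)=\sum_{\substack{w\in\mathcal N(v)\\ w\text{ red}}}\beta(w)-\sum_{\substack{w\in\mathcal N(v)\\ w\text{ blue}}}\beta(w).$$

The query is

$$Q^\star(v):\quad \Phi(v)^2>2. \tag{1}$$

**Proposition 3.1.** *Three iterations suffice for each of the following.*

1. *A GNN with activation $1/x$ and rational weights expresses $Q^\star$ uniformly.*
2. *If $\sigma$ is rational and not a polynomial, a $\sigma$-GNN of size $O(1)$ expresses $Q^\star$ on $\mathcal G_n$.*
3. *If $\sigma$ is $C^2$ and not affine on some open interval, a $\sigma$-GNN of size $O(\log n)$ expresses $Q^\star$ on $\mathcal G_n$.*

In parts 2 and 3 the weights depend on $n$. Part 2 includes the pole-free activations of type $(3,2)$ used in practice.

### 3.1 Piecewise linear activations

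**Theorem 3.2 (Polynomial lower bound).** *Let $\sigma$ be piecewise linear. For every $\sigma$-GNN of size $P$ there are two rooted trees of depth three and order $O(P^{40})$ such that $Q^\star$ holds at exactly one of the two roots, while the roots have equal embeddings at every iteration.*

*Hence expressing $Q^\star$ on $\mathcal G_n$ requires size $\Omega(n^{1/40})$. For ReLU, size $n^{O(1)}$ suffices.*

Since the embeddings are equal, the lower bound holds for every classification rule, with or without a margin.

### 3.2 Rational activations

**Theorem 3.3 (Simulation of ReLU).** *Let $\sigma$ be rational and not a polynomial, and let $n\ge4$. If a ReLU GNN of size $P$ expresses $Q$ on $\mathcal G_n$, then so does a $\sigma$-GNN with the same number of iterations and size $P^{O(1)}\log\log n$.*

**Proposition 3.4.** *With four colors, some query is expressed uniformly by a ReLU GNN but requires size $\Omega(\log\log n)$ on $\mathcal G_n$ for every rational activation.*

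Thus, starting from a network of constant size, replacing ReLU by a rational activation costs $\Theta(\log\log n)$ in the worst case. The opposite replacement can cost $n^{\Omega(1)}$.

### 3.3 Color refinement

**Theorem 3.5 (Trichotomy).** *Fix $r\ge3$ and a palette, possibly with a single color. The least size of a $\sigma$-GNN that simulates $r$ rounds on $\mathcal G_n$ is*

1. *$\Theta(1)$ if $\sigma$ is analytic and not a polynomial on some open interval;*
2. *$\Theta(\log n)$ if $\sigma$ is piecewise polynomial with a piece of degree at least two;*
3. *between $\Omega(n^{1/40})$ and $n^{O(1)}$ if $\sigma$ is piecewise linear and not affine.*

These cases cover all non-affine piecewise analytic activations. Case 1 is essentially due to Amir et al. (2023) and Bravo et al. (2024). The main new statement is the lower bound in case 3.

**Remark 3.6.** Rosenbluth & Grohe (2025) match color refinement with a fixed recurrent ReLU GNN that receives the order of the graph as an input. Every such network needs $n^{\Omega(1)}$ iterations, even with real weights. To see this, unroll it, absorb $n$ into the biases, and pad the trees in the proof of case 3 with isolated vertices.

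## 4 PROOF OVERVIEWS

The lower bound ends with an exchange of subtrees. Suppose the root has children whose subtrees are described by vectors $a+c,a+2c,\dots$, and suppose the same neurons are active in all these subtrees. The messages of these children are then values of one polynomial of low degree. We can delete some children and duplicate others without changing the sum of their messages. The reciprocal in $\beta$ is not a polynomial, so a suitable exchange does change $\Phi$. Collisions inside one linear or polynomial region also underlie the qualitative results of Amir et al. (2023) and Khalife & Basu (2026).

The difficulty is to find such a progression in a tree of polynomial order. Counting bits does not help, since one real message can encode a whole subtree. Counting activation patterns does not directly help either, since messages also travel from the root to its children. The pattern in one subtree therefore depends on all the others. For example, the network can compare each child with the average of its siblings.

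We build the tree by following the network one neuron at a time. With $N$ neurons, the decisions made so far depend on each subtree through at most $N^2$ linear forms. We select at most $N^2$ integer directions that dominate all remaining candidates under these forms. Along these directions, the input of the next neuron is a polynomial of degree below $N$. We fix $N$ pairs of subtrees and move the others to a common point, so that every nonzero such polynomial becomes large relative to its maximum. Fixing so few is enough because each monomial involves fewer than $N$ subtrees. This is a quantitative form of an observation that Anonymous (2027) applies to polynomial GNNs.

We then keep only candidates that are too close together to change any sign. This divides the number of candidates by $2^{\mathrm{poly}(N)}$. There are exponentially many subtrees of a given polynomial order, so at least two candidates survive all $N$ steps. Their difference is the vector $c$.

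For Theorem 3.3, we first bound the ReLU weights using real algebraic geometry. The bound is doubly exponential in $P\log P$ but only polynomial in $n$. The doubly logarithmic approximation rate of Boullé et al. (2020) then absorbs it.

## 5 DISCUSSION

On first-order queries, no activation improves on the constant size achieved by ReLU. On general queries the comparison is very different. Rational activations lose at most a polynomial overhead and a factor $\log\log n$, and they sometimes gain a power of $n$. Color refinement shows that this weakness of ReLU is not special to the query (1).

We have not optimized the exponent $1/40$, and its best value is open. We also leave open whether the lower bound extends to max aggregation or attention.

**Limitations.** All statements assume exact arithmetic. The values of $\Phi$ on positive and negative instances can be exponentially close, so the small networks of Proposition 3.1 need high precision. We make no claim about floating-point implementations or about training, and we report no experiments.

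## A ADDITIONAL FORMAL DEFINITIONS

**Programs.** A *program of length $N$* computes a vector of *registers* $x(v)=(x_1(v),\dots,x_N(v))$ at every vertex by

$$x_t(v)=\sigma_t(y_t(v)),\qquad y_t(v)=\gamma_{t,\lambda(v)}+\sum_{i<t}\Big(\theta_{ti}\,x_i(v)+\theta'_{ti}\sum_{w\in\mathcal N(v)}x_i(w)\Big). \tag{2}$$

The coefficients are arbitrary reals. A $\sigma$-GNN of size $P$ is a program of length $O(P)$ with each $\sigma_t\in\{\sigma,\mathrm{id}\}$: use one register for each hidden neuron and each embedding coordinate.

If $\sigma$ is piecewise linear, then $\sigma$ and $\mathrm{id}$ are linear combinations of a constant and finitely many functions $\mathrm{ReLU}(\pm x+b)$. We then obtain a *ReLU program*, in which every $\sigma_t$ is ReLU. It has length $O(P)$, and $x(v)$ determines all embeddings of $v$. By adding unused registers, we always assume that $N$ exceeds a sufficiently large absolute constant.

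**Weighted trees.** A *weighted tree* is a colored rooted tree in which each non-root node $w$ has a real weight $\mu(w)$. Programs run on it by (2), with the neighbor sum at $u$ interpreted as

$$x_i(\text{parent of }u)+\sum_{w\text{ child of }u}\mu(w)\,x_i(w).$$

The first term is omitted at the root. If all weights are nonnegative integers, the *expansion* is the ordinary tree obtained by recursively replacing each child $w$ by $\mu(w)$ copies of its subtree. By induction on $t$, every copy of a node has the registers of that node.

**The tree family.** Set

$$K=N^8,\qquad L=N^3,\qquad J=N^2+2L,\qquad R=N^{17},\qquad \Lambda=N^2R,$$

and let $p_1,\dots,p_K$ be the first $K$ primes. The *branch* with vector $a\in\mathbb R^K$ has a top node, called its *hub*, with $K$ red children, called *stems*. Stem $k$ has weight $a_k$ and has one child, a red leaf of weight $p_k-2$. In an expansion, the copies of stem $k$ have degree $p_k-1$.

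Given a weighted tree $\mathcal T_0$, form $\mathcal T[a^1,\dots,a^J]$ as follows. For each $j\in[J]$, attach to the root two branches with vector $a^j$, one with a red hub and one with a blue hub. Both hubs have weight $1$. These two branches form *slot $j$*.

## B THE LOWER BOUND OF THEOREM 3.2

### B.1 Four lemmas

**Lemma B.1 (Exchange).** *Run a program on a weighted tree. Let $w_1,\dots,w_m$ be children of the root with $\sum_i\omega_i\,x(w_i)=0$. Adding $\omega_i$ to the weight of $w_i$, for all $i$, changes no register.*

*Proof.* The old registers satisfy (2) in the new tree, because the neighbor sums at the root are unchanged. The recursion has a unique solution. □

The next lemma is the classical pigeonhole bound for the Prouhet–Tarry–Escott problem.

**Lemma B.2.** *For every large $D$ there is a nonzero $\omega\in\{-1,0,1\}^{D^3}$ with $\sum_i\omega_i\,q(i)=0$ for all polynomials $q$ of degree below $D$.*

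*Proof.* Map each $X\subseteq[D^3]$ to $(\sum_{i\in X}i^e)_{0\le e<D}$. There are at most $(D^{3D}+1)^D<2^{D^3}$ images. Subtract the indicator vectors of two sets with the same image. □

For a polynomial $f$, let $\|f\|$ be the maximum of $|f|$ when all its variables range over $[0,R]$. We need a quantitative form of the Schwartz–Zippel lemma.

**Lemma B.3.** *Let $g$ have degree below $N$ in $m$ variables, and let $z$ be uniform in $[R-1]^m$. Then $|g(z)|\ge R^{-Nm}\|g\|$ with probability at least $1-mN/(R-1)$.*

*Proof.* Let $q$ be univariate of degree below $N$. If $|q|<R^{-N}\|q\|$ held at $N$ distinct integers of $[0,R]$, Lagrange interpolation would give $\|q\|<NR^{N-1}R^{-N}\|q\|\le\|q\|$. So it holds at fewer than $N$ of them.

Start at a point where $|g|=\|g\|$ and replace its coordinates by those of $z$, one at a time. Given the earlier choices, each replacement decreases $|g|$ by a factor of at most $R^N$, except with probability at most $N/(R-1)$. □

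**Lemma B.4.** *Let $f$ have degree below $N$ in blocks of variables $z^j\in\mathbb R^d$, indexed by a set $I$ with $N<|I|\le J$. Suppose $f$ is invariant under permutations of the blocks indexed by $I\setminus\{j_0\}$, for some $j_0\in I$. Let $F\subset I$ have size $N$, and obtain $g$ from $f$ by setting all blocks outside $F$ equal to one new block $z^0$. Then $\|f\|\le(2J)^N\|g\|$.*

*Proof.* Fix a point $z$ of the cube. For $X\subseteq I\setminus\{j_0\}$, let $\phi(X)$ be the value of $f$ after every block outside $X$ is replaced by $z^{j_0}$.

If $|X|<N$, some permutation of $I\setminus\{j_0\}$ moves $X$ into $F\setminus\{j_0\}$. After this permutation all blocks outside $F$ are equal. Hence $|\phi(X)|\le\|g\|$.

Each block is an affine function of the indicator vector of $X$. So $\phi$ is a multilinear polynomial of degree below $N$ in that vector. The coefficient of the monomial indexed by $Y$, with $|Y|<N$, is $\sum_{X\subseteq Y}(-1)^{|Y\setminus X|}\phi(X)$. Its absolute value is at most $2^{|Y|}\|g\|$. Therefore

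$$|f(z)|=|\phi(I\setminus\{j_0\})|\le\sum_{i<N}(2J)^i\|g\|\le(2J)^N\|g\|.\qquad□$$

### B.2 A progression with polynomial messages

**Proposition B.5.** *Fix a ReLU program of length $N$ and a weighted tree $\mathcal T_0$ with at most $3N^{12}$ nodes. There are $a^1,\dots,a^J\in[4N^{20}]^K$, $a\in\mathbb Z^K$ and a nonzero $c\in\{-1,0,1\}^K$ such that:*

1. *$a^{N^2+i}=a+ic$ for all $i\in[2L]$;*
2. *there is a polynomial map $q:\mathbb R\to\mathbb R^N$ of degree below $N$ such that, in $\mathcal T[a^1,\dots,a^J]$, the red hub of slot $N^2+i$ has register vector $q(i)$ for all $i\in[2L]$.*

*Proof.* The nodes of $\mathcal T[a^1,\dots,a^J]$ do not depend on the vectors. Their number is at most $3N^{12}+J(4K+2)\le4N^{12}$.

A *$t$-pattern* $\pi$ assigns a bit $\pi_i(u)$ to each node $u$ and each $i\le t$. Replacing $\mathrm{ReLU}(y_i(u))$ by $\pi_i(u)\,y_i(u)$ in (2) defines *formal values* $\tilde x_i(u)$ for $i\le t$ and $\tilde y_i(u)$ for $i\le\min(t+1,N)$. By induction, both are polynomials of degree at most $i-1$ in the entries of $a^1,\dots,a^J$.

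The pattern is *valid* for a choice of vectors if, for all $u$ and all $i\le t$, we have $\tilde y_i(u)\ge0$ when $\pi_i(u)=1$ and $\tilde y_i(u)\le0$ when $\pi_i(u)=0$. In that case the formal values equal the true ones.

**Induction hypothesis.** At stage $t\in\{0,\dots,N\}$, the first $tN$ slots are *fixed*, meaning that they have been given integer vectors. The other slots are *free*. We also have a vector $b_t\in\mathbb Z^K$, a set $A_t\subseteq\{0,1\}^K$ and a $t$-pattern $\pi$ such that:

- (a) $\pi$ gives the same bits to corresponding nodes of any two free slots;
- (b) $\pi$ is valid whenever the free vectors, which need not be equal, all lie in $C_t:=b_t+\Lambda\,\mathrm{conv}(A_t-A_t)$;
- (c) $|A_t|\ge2^KR^{-4N^6t}$;
- (d) $b_t$ and all fixed vectors are within $t\Lambda$ of $b_0$ in every coordinate.

**Base case.** Take $b_0=(2N\Lambda,\dots,2N\Lambda)$, $A_0=\{0,1\}^K$ and the empty pattern.

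**Induction step.** Let $t<N$.

*Step 1: few linear forms matter.* Consider stem $k$ below a hub $w$ of color $\chi$ in a free slot. Apply (2) formally to this stem and its leaf. By induction on $i\le t$, the formal value $\tilde x_i$ of the stem equals

$$\kappa^{\chi,k}_{i,0}+\sum_{1\le i'<i}\kappa^{\chi,k}_{i,i'}\,\tilde x_{i'}(w).$$

The coefficients depend only on the program, on $k$, and on the bits of the stem and its leaf. By (a), they are the same in all free slots. Define the linear map

$$S(a)=\Big(\sum_k a_k\,\kappa^{\chi,k}_{i,i'}\Big)_{\chi,\ 0\le i'<i\le t}.$$

It has $t(t+1)\le N^2$ coordinates. The vector of a slot enters (2) only through the neighbor sums at its two hubs. Hence all formal values depend on a free vector $a^j$ only through $S(a^j)$. The same is then true of the validity of $\pi$.

*Step 2: dominating directions.* Put $E=A_t-A_t$, and let $d\le N^2$ be the dimension of the span of $S(E)$. Choose $c_1,\dots,c_d\in E$ maximizing $|\det(Sc_1,\dots,Sc_d)|$ in that span. This is a barycentric spanner in the sense of Awerbuch & Kleinberg (2008).

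Define a linear map $\zeta:\mathrm{span}(E)\to\mathbb R^d$ by $Sc=\sum_i\zeta_i(c)\,Sc_i$. Cramer's rule gives $\|\zeta(c)\|_\infty\le1$ for $c\in E$. For $z\in[0,R]^d$ put

$$a(z)=b_t+\sum_iz_ic_i.$$

Since $0\in E$ and $\sum_i z_i\le\Lambda$, we have $a(z)\in C_t$. (If $d=0$, the polynomials below are constants and the argument is unchanged.)

*Step 3: fixing $N$ slots.* For each node $u$, let $f_u$ be the formal value $\tilde y_{t+1}(u)$ when each free slot $j$ has vector $a(z^j)$. This is a polynomial of degree below $N$ in the blocks $z^j$. By (a), it is symmetric in the free slots that do not contain $u$.

Let $F$ consist of the first $N$ free slots. Obtain $g_u$ from $f_u$ by setting all other blocks equal to $z^0$. Then $g_u$ has $(N+1)d\le2N^3$ variables. Choose their values independently and uniformly in $[R-1]$. The conclusion of Lemma B.3 fails for some $g_u$ with probability at most

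$$4N^{12}\cdot\frac{2N^3\cdot N}{R-1}<1.$$

Fix a choice $z^0,(z^j)_{j\in F}$ for which it holds for every $u$. Let $\mathbf z^*$ be the corresponding argument of the $f_u$. Lemma B.4 and $2J\le R$ give

$$|f_u(\mathbf z^*)|\ge R^{-2N^4-N}\|f_u\|\qquad\text{for every node }u. \tag{3}$$

Fix each slot $j\in F$ at the integer vector $a(z^j)$, and put $b_{t+1}=a(z^0)$. These vectors lie in $C_t$, so (d) holds at stage $t+1$.

Extend $\pi$ by setting $\pi_{t+1}(u)=1$ exactly when $f_u(\mathbf z^*)>0$. Interchanging two slots that remain free leaves $\mathbf z^*$ unchanged, so (a) holds as well.

*Step 4: shrinking the candidate set.* Put $\eta=R^{-3N^4}$ and pick $e_0\in A_t$. The points $\zeta(e-e_0)$, for $e\in A_t$, lie in $[-1,1]^d$. Cover this cube by $(2\Lambda/\eta)^d\le R^{4N^6}$ boxes of side $\eta/\Lambda$. Let $A_{t+1}$ be a largest subset of $A_t$ that is mapped into one box. Then (c) holds at stage $t+1$, and

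$$\|\zeta(c)\|_\infty\le\eta/\Lambda\qquad\text{for all }c\in\mathrm{conv}(A_{t+1}-A_{t+1}).$$

It remains to check (b). Give each slot $j$ that is still free a vector $a^j=b_{t+1}+\Lambda c^j$, with $c^j\in\mathrm{conv}(A_{t+1}-A_{t+1})$. Put $z^j=z^0+\Lambda\zeta(c^j)$. Then $\|z^j-z^0\|_\infty\le\eta\le1$, so $z^j\in[0,R]^d$. Moreover $S(a^j)=S(a(z^j))$.

By Step 1, the formal values are those obtained from the vectors $a(z^j)\in C_t$. Thus the old $t$-pattern is valid. Also $\tilde y_{t+1}(u)=f_u(\mathbf z)$, where $\mathbf z$ differs from $\mathbf z^*$ by at most $\eta$ in each of at most $JN^2\le R$ coordinates.

Markov's inequality for polynomials bounds every partial derivative of $f_u$ on the cube by $(2N^2/R)\|f_u\|\le\|f_u\|$. With (3), this gives

$$|f_u(\mathbf z)-f_u(\mathbf z^*)|\le R^{1-3N^4}\|f_u\|\le|f_u(\mathbf z^*)|.$$

So $f_u(\mathbf z)\ge0$ if $f_u(\mathbf z^*)>0$, and $f_u(\mathbf z)\le0$ otherwise. The new bits are valid, and the induction is complete.

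**Conclusion.** At stage $N$ there are $2L$ free slots, and

$$|A_N|\ge2^{N^8-68N^7\log_2N}>1.$$

Choose a nonzero $c\in A_N-A_N$, put $a=b_N$, and give slot $N^2+i$ the vector $a+ic$. This vector lies in $C_N$ because $i\le2L\le\Lambda$. All $J$ vectors are within $(N+1)\Lambda$ of $b_0$, so their entries lie in $[4N^{20}]$.

By (b), $\pi$ is valid for this tree. Regard the registers of its root as constants. The formal recursion inside a red branch then expresses the registers of the hub as polynomials of degree below $N$ in the vector of that branch. By (a), these polynomials are the same for all $2L$ free slots. Substituting $a+ic$ gives $q$. □

### B.3 Crossing the threshold

*Proof of the lower bound in Theorem 3.2.* Convert the GNN to a ReLU program of length $N=O(P)$.

We first choose $\mathcal T_0$ so that $\Phi$ lies just below $\sqrt2$. Let $M=N^{12}$ and $H=\mathrm{lcm}(1,\dots,M)$. We have $H\ge2^M$, since $M\ge7$ (Nair, 1982). Let $\tau$ be the largest multiple of $1/H$ below $\sqrt2$, so that

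$$0<\sqrt2-\tau<2^{-M}. \tag{4}$$

The integers $H/j$, for $j\in[M]$, have greatest common divisor $1$. Hence $\tau=\sum_{j=1}^Mm_j/j$ for some integers $m_j$. Moving integer parts into $m_1$, we may assume that $0\le m_j<j$ for $j\ge2$. Then $|m_1|\le M$.

Let $\mathcal T_0$ have a blue root with $M$ children. Child $j$ has weight $|m_j|$, and is red if $m_j\ge0$ and blue otherwise. It carries one red leaf of weight $2(j-1)$. This tree has $2M+1$ nodes, and each copy of child $j$ in the expansion has $\beta=1/j$.

Apply Proposition B.5, and let $G$ be the expansion of the resulting tree. Put $h(a)=\sum_ka_k/p_k$. Since the root is blue, a hub with vector $a^j$ has $\beta=1/(1+h(a^j))$, whatever its color. The two hubs of each slot cancel in $\Phi$. So $\Phi=\tau$ at the root of $G$, and $Q^\star$ is false there.

Take $\omega\in\{-1,0,1\}^L$ from Lemma B.2 with $D=N$, and define

$$\delta(s)=\sum_{i=1}^L\frac{\omega_i}{1+h(a)+(s+i)\,h(c)}.$$

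We have $h(c)\ne0$: if $c_k\neq0$, then $p_k$ divides the reduced denominator of $h(c)$. The nonzero terms of $\delta$ therefore have distinct poles in $s$. So $\delta$ is a nonzero rational function with fewer than $L$ zeros.

Choose $s\in\{0,\dots,L\}$ with $\delta(s)\ne0$. Replacing $\omega$ by $-\omega$ if necessary, assume $\delta(s)>0$. Each term of $\delta(s)$ is a fraction with denominator at most $(1+4KN^{20})\prod_kp_k=2^{O(N^8\log N)}$. Hence

$$\delta(s)\ge2^{-O(N^{11}\log N)}>2^{-M}. \tag{5}$$

For each $i\in[L]$, change the weight of the red hub of slot $N^2+s+i$ from $1$ to $1+\omega_i\in\{0,1,2\}$. Let $G'$ be the new expansion. Since $\sum_i\omega_i\,q(s+i)=0$, Lemma B.1 shows that the roots of $G$ and $G'$ have the same registers. At the root of $G'$, however, (4) and (5) give $\Phi=\tau+\delta(s)>\sqrt2$. So $Q^\star$ is true there.

Finally, $\mathcal T_0$ expands to $O(M^3)=O(N^{36})$ vertices. The branches contribute $O(JKN^{20}p_K)=O(N^{39}\log N)$ more. Both trees therefore have order $O(N^{40})$. □

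## C UPPER BOUNDS AND RATIONAL SIMULATION

Call a GNN *arithmetic* if each hidden neuron applies one of the maps $x$, $x^2$, $1/x$. Products are available through $2xy=(x+y)^2-x^2-y^2$. The following lemma uses the standard method of difference quotients (cf. Leshno et al., 1993).

**Lemma C.1.** *Suppose an arithmetic GNN expresses $Q$ on $\mathcal G_n$ without dividing by zero. For every non-polynomial rational $\sigma$, so does a $\sigma$-GNN with the same number of iterations and with width and depth larger by constant factors. If $1/x$ is not used, this holds for every $\sigma$ that is $C^2$ and not affine on an open interval.*

*Proof.* Choose $b$ with $\sigma'(b)\sigma''(b)\ne0$. As $h\to0$,

$$\frac{\sigma(b+hx)-\sigma(b)}{h\,\sigma'(b)}\to x,\qquad\frac{\sigma(b+hx)+\sigma(b-hx)-2\sigma(b)}{h^2\,\sigma''(b)}\to x^2,$$

uniformly on compact sets. So polynomials of bounded degree in boundedly many variables are limits of $\sigma$-networks of bounded size.

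If $\sigma$ is rational and not a polynomial, let $p$ be its polynomial part. Then $\sigma(x)-p(x)\sim\gamma x^{-k}$ at infinity, for some $\gamma\ne0$ and $k\ge1$. Hence

$$\gamma^{-1}s^kx^{k-1}\big(\sigma(sx)-p(sx)\big)\to1/x\qquad(s\to\infty),$$

uniformly on compact subsets of $\mathbb R\setminus\{0\}$. So $1/x$ is also such a limit.

Replace every neuron by an approximating network, using approximate identities to equalize depths. There are finitely many graphs in $\mathcal G_n$ up to isomorphism. Sufficiently good approximations therefore preserve a margin. □

### C.1 Proof of Proposition 3.1

An arithmetic GNN of constant size proceeds as follows. Iteration 1 keeps the color, and computes $1/(1+\deg u)$ multiplied by the indicator of red. Iteration 2 computes $\beta$, multiplied separately by each of the two color indicators. Iteration 3 receives the sums $X,Y\ge0$ of these two values, so that $\Phi=X-Y$. It computes

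$$z=2X^2+2Y^2-(X+Y)^2-2=\Phi^2-2$$

and outputs $z+1/z$. Since $\Phi$ is rational, $z\ne0$. The output is at least $2$ when $Q^\star$ holds and at most $-2$ otherwise.

*Part 1.* Every neuron in this GNN has an input $x\ge-2$. With $y=x+3\ge1$,

$$\frac1{1/y}=y,\qquad\frac1{\frac1y-\frac1{y+1}}=y^2+y,\qquad\frac1{\frac1y-\frac13}=-3-\frac9x\quad(x\ne0).$$

So each neuron can be replaced exactly by two hidden layers with activation $1/x$ and rational weights. No pole is met on any graph.

*Part 2.* Apply Lemma C.1.

*Part 3.* On $\mathcal G_n$, each $\beta(w)$ has denominator at most $n\cdot n!$. Hence $\Phi$ has denominator at most $(n\cdot n!)^n$, and

$$|\Phi^2-2|\ge2^{-O(n^2\log n)}. \tag{6}$$

Both reciprocals in the definition of $\beta$ have arguments in $[1,n]$. Replace them by

$$\frac1n\prod_{i=0}^{k-1}\Big(1+(1-x/n)^{2^i}\Big)=\frac{1-(1-x/n)^{2^k}}x.$$

This expression lies in $[0,1/x]$, is within $e^{-2^k/n}$ of $1/x$, and takes constant width and depth $O(k)$. The resulting error in $\Phi^2$ is at most $n^{O(1)}e^{-2^k/n}$. By (6), some $k=O(\log n)$ preserves the sign of $\Phi^2-2$. Multiply the result by a large constant and apply Lemma C.1. □

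### C.2 The upper bound of Theorem 3.2

ReLU networks simulate Boolean circuits with polynomial overhead. They also convert an integer in $\{0,\dots,n\}$ to binary with $n^{O(1)}$ parameters. So a ReLU GNN of polynomial size can send polynomially many bits and apply any polynomial-size circuit to their coordinatewise sums.

Let each vertex send the first $O(n^3)$ binary digits of the values computed in iterations 1 and 2 of Section C.1. By (6), this precision determines the sign of $\Phi^2-2$. □

### C.3 Proof of Theorem 3.3

We use two published results.

- A solvable system of $s$ non-strict polynomial inequalities in $k$ variables, with degrees at most $d$ (where $d\ge2$) and integer coefficients of at most $B$ bits, has a solution of norm at most $2^{(B+\log s)d^{O(k)}}$ (Basu & Roy, 2010).
- For small $\epsilon>0$ there is a composition $\rho$ of $O(\log\log(1/\epsilon))$ rational functions of type $(3,2)$ without real poles such that $|x(1+\rho(x))/2-\mathrm{ReLU}(x)|\le\epsilon$ on $[-1,1]$ (Boullé et al., 2020, Lemma 1 and its proof).

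Rescale the output of the ReLU GNN so that it is at least $1$ on positive instances and at most $0$ on negative ones. Record which neurons are active at each vertex of each graph in $\mathcal G_n$, and then regard the $P$ parameters as unknowns.

With the recorded activity, every neuron input and every output is a polynomial in the parameters. It has degree at most $P$ and nonnegative integer coefficients. Setting all parameters to $1$ shows that these coefficients sum to at most $(2Pn)^P$, so they have $B=O(P\log(Pn))$ bits.

Impose the non-strict inequalities that express the recorded activity and the output conditions. Every solution is a ReLU GNN that expresses $Q$ on $\mathcal G_n$. There are at most $(P+1)^P$ possible monomials, so the number $s$ of *distinct* inequalities satisfies $\log s\le BP^{O(P)}$. We may therefore assume that all parameters are bounded by some $W\ge1$ with $\log W\le P^{O(P)}\log n$.

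Put $\Gamma=2PWn$. There are at most $P$ affine layers. Each of them, including any preceding aggregation, is $\Gamma$-Lipschitz in the maximum norm, and all values are bounded by $\Gamma^P$. Replace ReLU by an approximation with error $1/(4P\Gamma^P)$ on $[-2\Gamma^P,2\Gamma^P]$. By induction over the layers, all errors stay at most $1/4$, so $Q$ is still expressed.

After rescaling, the second cited result provides such an approximation. It is an arithmetic network of constant width and depth

$$O\big(\log\log(8P\Gamma^{2P})\big)=O(P\log P+\log\log n).$$

The new GNN has width $O(P)$ and total depth $O(P^2\log P+P\log\log n)$. Lemma C.1 completes the proof. □

### C.4 Proof of Proposition 3.4

Consider the query "$v$ has more neighbors of color 1 than of color 2, and more of color 3 than of color 4". A ReLU GNN with one iteration expresses it uniformly, since the counts are integers.

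Suppose a rational GNN of size $P$ expresses it on $\mathcal G_n$. Let $m=\lfloor(n-5)/2\rfloor$. Consider stars with a center of fixed color and with $1+i$, $1+m-i$, $1+j$ and $1+m-j$ leaves of the four colors, where $0\le i,j\le m$.

There are five kinds of vertices, and so $O(P)$ register values in total. Write them as fractions of polynomials in $(i,j)$ over a common denominator. Each new value multiplies the degrees by at most a constant. Thus $\xi-1/2=U/V$ at the center, where $U$ and $V$ have degree $2^{O(P)}$ and $V$ does not vanish on these stars.

Substitute sums of $m$ bits for $i$ and for $j$. The sign of $UV$ then represents the conjunction of two majority functions on $m$ bits each. Any polynomial with this property has degree $\Omega(\log m)$ (Sherstov, 2013). Hence $P=\Omega(\log\log n)$. □

## D PROOF OF THEOREM 3.5

### D.1 Lower bounds

*Case 3.* Restrict the GNN to graphs of one color, and view it as a ReLU program of length $N=O(P)$ that treats red and blue alike. Apply Proposition B.5 with $\mathcal T_0$ a single node. Take $\omega$ from Lemma B.2 with $D=N$, and add $\omega_i$ to the weight of the red hub of slot $N^2+i$. By Lemma B.1, the two expansions have the same root embedding. Both have order $O(N^{40})$.

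Their multisets of branch vectors differ, because $\omega\ne0$ and the vectors $a+ic$ are distinct. Now $\mathsf{cr}^3$ at the root determines, for each hub, the multiset of degrees of its neighbors. Removing one copy of the degree of the root recovers the vector of that hub. So $\mathsf{cr}^3$ distinguishes the two roots even without colors, and $P=\Omega(n^{1/40})$.

*Case 2.* View the GNN as a program of length $N=O(P)$. Take a root with $m=\lfloor\sqrt n\rfloor-1$ children, where child $k$ has $k$ leaves. Regard the registers of the root as constants, and treat $k$ as a real variable.

A child and its leaf have $2N$ registers in total. There are $2^{O(N)}$ ways to choose a piece of $\sigma_t$ for each of them. Under each choice, these registers and their inputs are polynomials in $k$ of degree below some $D=2^{O(N)}$, which we take large enough for Lemma B.2.

Mark every $k$ at which one of these nonconstant input polynomials equals a breakpoint of $\sigma$. There are $2^{O(N)}$ marks. Between consecutive marks, a choice of pieces that is correct at one point is correct throughout. The registers of the child are therefore polynomials on each such interval.

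If $m\ge2^{CN}$ for a large constant $C$, one of these intervals contains $D^3$ consecutive members of $[m]$. Lemmas B.1 and B.2 then change the multiset of degrees of the children without changing the root embedding. The number of children stays $m$, since $\sum_i\omega_i=0$. So both trees have at most $1+m(m+1)\le n$ vertices, and $\mathsf{cr}^2$ distinguishes their roots. Hence $P=\Omega(\log n)$.

### D.2 Upper bounds

*Cases 1 and 2.* Given a finite set of real labels, we seek a network $f$ whose sums distinguish any two different multisets of labels with the same cardinality, at most $n$. By Newton's identities, two such multisets differ in one of their first $n$ power sums.

In case 1, choose a point $b$ of the interval at which no derivative of $\sigma$ vanishes. Only countably many points are excluded. Put $f(x)=\sigma(b+\theta x)$.

In case 2, put $f(x)=(1+\theta x)^{2^k}$ with $k=\lceil\log_2n\rceil$. To implement it, choose $b$ inside a piece of degree $e\ge2$ with $\sigma''(b)\ne0$. For bounded $x$ and small $h$, inverting a Vandermonde matrix expresses $x^2$ as a linear combination of the values $\sigma(b+jhx)$, $0\le j\le e$. So $f$ has size $O(\log n)$.

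In both cases, the difference between the sums of $f$ over two such multisets is a nonzero analytic function of $\theta$ near $0$. There are finitely many pairs of multisets, so some small $\theta$ works for all of them.

A generic linear form in the inputs of the first iteration gives a real label that encodes $\mathsf{cr}^1$ injectively on $\mathcal G_n$. If a label $x(v)$ encodes $\mathsf{cr}^t$, use the embedding $(1,f(x(v)))$. A generic linear form in this embedding and its neighbor sum then encodes $\mathsf{cr}^{t+1}$. After $r$ iterations the size is $O(1)$ in case 1 and $O(\log n)$ in case 2.

*Case 3.* On a bounded set, ReLU is an affine function of two $\sigma$-neurons. One works near a point where the slope changes, and the other works inside a piece of nonzero slope. We may therefore use Boolean circuits as in Section C.2.

Let $Z=2^{O(n^2)}$ bound the number of rooted graphs in $\mathcal G_n$. Choose a prime $p>\max(n,Z^2)$ with $O(n^2)$ bits. Suppose labels $x(v)\in\mathbb F_p$ encode $\mathsf{cr}^t$ injectively. Each vertex sends the binary digits of $1,x,\dots,x^n\in\mathbb F_p$.

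From the coordinatewise sums, a circuit computes the degree of the vertex and the power sums of the neighboring labels in $\mathbb F_p$. Since $p>n$, these determine the multiset of those labels. Together with $x(v)$, they form a vector that takes at most $Z$ values on $\mathcal G_n$. A random linear form over $\mathbb F_p$ is injective on these values with probability at least $1-\binom Z2/p>0$. Fixing such a form gives labels that encode $\mathsf{cr}^{t+1}$. Each round has size $n^{O(1)}$. □
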